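# A Strictly Proper Score for Learning Markov States Without Modeling Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with models that map each history to a state and describe only rewards and state transitions. Such models leave the observations unmodeled, so they have no likelihood. We construct a substitute, computed from a model's own states, the actions and the rewards, which is strictly proper: a correct model maximizes its expectation, and a model whose current state is not bisimilar to the history does strictly worse. The action probabilities must be known and bounded below. The environment may be any process with finitely many actions and rewards and countably many observations.

Used as a log-likelihood over a countable class, the score gives a posterior that satisfies a Solomonoff-type bound on its total error along one trajectory. No identifiability, mixing or realizability is assumed. We also use the score to explore. Given a countable list of finite-state history maps, one of which is Markov, and any nondecreasing unbounded $f$, an agent can take at most $f(T)\ln T+C$ suboptimal actions in $T$ steps in expectation, where $C$ depends on the instance. For the list of all finite automata, order $\ln T$ is impossible. Our results are statistical, and we make no claim of computational efficiency.

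**Keywords:** partially observable reinforcement learning, deterministic Markov models, bisimulation, proper scoring rules, Bayesian sequence prediction

## 1. Introduction

An agent that cannot see the state of its environment may try to compute one from its history. In the deterministic Markov models (DMMs) of Mahmud and Lloyd (n.d.), a finite automaton reads the history, and its state determines the distributions of the next reward and the next state. Nothing is asserted about the observations, which may be far more complicated than the task. The same requirements define the self-predictive representations used in deep reinforcement learning (Ni et al., 2024).

The difficulty is to choose between such models. If we score the prediction of the next state, each model chooses its own targets and gains by making them easy (Jiang, 2024). Mahmud and Lloyd therefore score only the prediction of the next reward. To argue that this also recovers the transitions, they assume that any two states are led by some common action-observation string to different reward distributions (their Assumption 12).

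That assumption fails in simple tasks. Suppose the agent sees a random binary cue and then plays or quits. Quitting pays $1/2$. Playing shows a light, which equals the cue with probability $0.9$, and the following reward equals the light. An automaton that forgets the cue predicts every reward perfectly, yet it cannot tell when to play.

In this paper we give a criterion that needs no such assumption and supports Bayesian inference much as a likelihood does.

### 1.1 Our Approach in Brief

Let $p$ be the probability that a binary reward $r$ equals $1$, given a history that has not yet been reached. To learn the transitions we need the distribution of $p$, and hence quantities such as $E[p^2]$. Estimating $p^2$ seems to require two samples from the same history. However, if a model forecasts $b$ on reaching that history, then

$$E[2br-b^2\mid\text{history}]=p^2-(b-p)^2 .$$

The forecast stands in for the second sample, and a wrong forecast can only lower the result. This remains true when convex increasing functions are nested to any depth. We use such nested quantities to give each history a *signature*, and we score a model by a quantity whose expectation is lowered by errors in the signature. We prove the following.

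1. One fixed signature identifies states exactly up to bisimilarity in every environment (Theorem 3). In any given environment, a randomly constructed signature consisting of a single real number almost surely does so too (Theorem 4).
2. If action probabilities are known and bounded below, the score is strictly proper (Theorem 6).
3. Under the same condition, the posterior's total expected squared signature error is bounded, up to constants, by that of any model plus the model's negative log prior (Theorem 7). The total is of order $\ln T$ when a DMM exists. It is sublinear in every finite POMDP whose observations include the reward (Corollary 8).

### 1.2 The Exacerbated Exploration-Exploitation Problem

Mahmud and Lloyd single out, and leave open, the problem of exploring before the states are known. Our score lets one short random experiment test all models at once, even when their state spaces are unrelated. The agent can therefore explore only where its models disagree.

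This determines the asymptotic price of not knowing the states. In environments represented by a DMM of unknown size, $f(T)\ln T+C$ expected suboptimal actions suffice for any nondecreasing unbounded $f$, and $f$ cannot be replaced by a constant (Theorems 10 and 11). The constant $C$ depends on the DMM and may be very large.

### 1.3 Related Work

Hutter (2009) proposed cost criteria for history-state maps. Sunehag and Hutter (2010) proved their consistency for sequence prediction with ergodic sources and bounded-memory maps. Ni et al. (2024) and Jiang (2024) explain why common latent-model losses are biased in stochastic environments. Amortila et al. (2024) and Freed et al. (2026) use an auxiliary predictor and need a completeness or realizability assumption. Xie and Jiang (2021) select value functions by a pairwise tournament under a coverage condition. We know of no earlier strictly proper score for latent Markov models that is evaluated on each model's own trajectory.

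The closest idea comes from economics. Chambers and Lambert (2021) elicit an expert's beliefs about the expert's own future beliefs by offering nested menus, and the principle that nested convex payoffs reward truthful reports is theirs. We develop it into a stationary recursive score for a controlled process, and prove statistical guarantees for it.

Testing characterizations of bisimilarity are due to Larsen and Skou (1991); see also van Breugel et al. (2005). Their tests duplicate the process, which an agent cannot do. Our signatures resemble temporal-difference networks (Sutton and Tanner, 2004), and our trace resembles the emphatic trace of Sutton et al. (2016). Theorem 4 is similar in spirit to generic injectivity results such as those of Amir et al. (2023). Theorem 7 is the counterpart of bounds for generative models by Solomonoff (1978) and Barron and Cover (1991).

Regret with an unknown Markov map was studied by Maillard et al. (2011), Nguyen et al. (2013) and Ortner et al. (2019). Their bounds are of order at least $\sqrt T$. Ours is nearly logarithmic but instance-dependent, so it does not improve their worst-case guarantees. Lattimore et al. (2013) bound the number of mistakes for classes of fully generative models. Our elimination rule adapts that of Diuk et al. (2009), which requires all candidates to predict a common observable target.

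### 1.4 Paper Organization

Section 2 defines models and signatures. Section 3 introduces the score and establishes its consistency. Section 4 treats exploration, and Section 5 concludes. The proofs are in Appendices A to C.

## 2. Modeling RL Environments

### 2.1 Preliminaries

The action set $\mathcal A$ is finite, with $A=|\mathcal A|\ge2$. The reward set $\mathcal R\subset[0,1]$ is finite, the observation set $\mathcal O$ is at most countable, and $\mathcal H=(\mathcal A\times\mathcal O)^*$ is the set of histories. An environment $\mathcal G$ is an arbitrary kernel $RO(r,o\mid h,a)$, with marginals $R$ and $O$. Observations may include the reward.

Let $\mathcal F_t$ contain everything that precedes the draw of $a_t$, and write $E_t$ for expectation given $\mathcal F_t$. The agent draws $a_t$ from a distribution $\pi_t$, which it knows. The environment draws $(r_t,o_t)$ from $RO(\cdot\mid h_t,a_t)$, and $h_{t+1}=h_ta_to_t$. We fix $\rho\in(0,1/A]$ and call a policy *exploring* if $\pi_t(a)\ge\rho$ for all $t$ and $a$.

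An MDP has a countable state set, reward distributions $\theta_{s,a}$ and transition distributions $\phi_{s,a}$. We write $P_av(s)=\sum_{s'}\phi_{s,a}(s')v(s')$, and $V^*_\gamma,Q^*_\gamma$ for the optimal values at discount $\gamma$. The environment is itself an MDP with state set $\mathcal H$.

### 2.2 Models

A *model* $m=(\kappa,\theta,\phi)$ consists of a map $\kappa:\mathcal H\to\mathcal S$ and an MDP on $\mathcal S$. We call it a DMM when $\kappa$ is computed by a finite automaton with state set $\mathcal S$.

**Definition 1** *A model* represents *$\mathcal G$ if, for all $h,a,s'$,*
$$\theta_{\kappa(h),a}=R(\cdot\mid h,a),\qquad \phi_{\kappa(h),a}(s')=\sum_{o:\,\kappa(hao)=s'}O(o\mid h,a).$$

A *bisimulation* is an equivalence relation on states under which related states have, for each action, the same reward distribution and the same probability of entering each class. Two states are *bisimilar* if some bisimulation relates them. States of different MDPs are compared in the disjoint union. If a model represents $\mathcal G$, then $h$ is bisimilar to $\kappa(h)$, as the classes $\{s\}\cup\kappa^{-1}(s)$ show.

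### 2.3 Tests and Signatures

Let $I$ be a countable set of *tests*, with weights $w_i>0$ such that $\sum_iw_i\le1$. Put $X=[0,1]^I$ and $\langle v,v'\rangle=\sum_iw_iv_iv_i'$, with norm $\|\cdot\|$. This norm induces the product topology on $X$, so $X$ is compact.

**Definition 2** *A* test system *assigns to each test $i$ and action $a$ a payoff $u_i(a,\cdot):\mathcal R\to[0,1]$ and a function $g_i(a,\cdot):X\to[0,1]$. The latter depends only on a finite set $\mathrm{ch}(i)$ of coordinates, and is convex, nondecreasing in each coordinate and twice continuously differentiable. Let $\Lambda_i$ bound the Euclidean norm of its gradient, the square of that norm, and the operator norm of its Hessian. We require, for all $i$ and $j$,*

$$\sum_a\Big(\max_ru_i(a,r)+\max_xg_i(a,x)\Big)\le1,\tag{1}$$

$$\sum_{i:\,j\in\mathrm{ch}(i)}w_i\Lambda_i\le\frac{\rho^2}{4}\,w_j.\tag{2}$$

Write $u(a,r)$ and $g(a,x)$ for the vectors with these coordinates. In any MDP there is a unique map $x$ from states to $X$ such that

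$$x(s)=\sum_a\Big[\sum_r\theta_{s,a}(r)\,u(a,r)+\sum_{s'}\phi_{s,a}(s')\,g(a,x(s'))\Big]\tag{3}$$

(Lemma 13). We call $x(s)$ the *signature* of $s$ and set $d(s,s')=\|x(s)-x(s')\|$.

### 2.4 From Signatures to States and Values

**Theorem 3** *There is a test system, depending only on $\mathcal A,\mathcal R,\rho$, with the following properties for all states $s,s'$ of all MDPs.*

*(a) $d(s,s')=0$ if and only if $s$ and $s'$ are bisimilar.*

*(b) For every $\epsilon>0$ there is $\sigma>0$, independent of the MDPs, such that if $d(s,s')\le\sigma$, then under each action the reward distributions at $s$ and $s'$ are within $\epsilon$ in total variation, and the distributions of the next signature are within $\epsilon$ in Wasserstein-1 distance.*

*(c) For $\epsilon\in(0,1)$ and $\gamma\in[0,1)$, put*
$$n=\Big\lceil\frac{8(1+\ln A)}{\epsilon(1-\gamma)}\Big\rceil,\qquad k=\Big\lceil\frac{\ln(8/\epsilon)}{1-\gamma}\Big\rceil,\qquad\sigma(\epsilon,\gamma)=\frac{\epsilon}{2n}\Big(\frac{\rho^2}{8An}\Big)^{k/2}.$$
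*If $d(s,s')\le\sigma(\epsilon,\gamma)$, then $(1-\gamma)|Q^*_\gamma(s,a)-Q^*_\gamma(s',a)|\le\epsilon$ for all $a$.*

We call this the *universal system*. Part (b) says that an accurate signature gives accurate rewards and transitions, which are the two types of consistency sought by Mahmud and Lloyd. Part (c) says that it suffices for planning. The thresholds do not involve the number of states or observations, although $\sigma(\epsilon,\gamma)$ is exponentially small in the horizon.

The universal system is infinite. To tell the states of one environment apart, a single test is enough. Take $|I|=1$, $w=1$ and

$$g(a,x)=\alpha_a\psi(x),\qquad\psi(x)=\frac{\rho^2}{12}\sum_{k\ge0}p_k\frac{x^k}{k!}.\tag{4}$$

Draw each $\alpha_a$ and $p_k$ uniformly from $[0,1]$ and each $u(a,r)$ uniformly from $[0,1/(2A)]$, all independently.

**Theorem 4** *Every such draw is a test system. For each fixed MDP, with probability one, two states have the same signature if and only if they are bisimilar.*

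So the level sets of one real number form the coarsest Markov state of the environment. We give no lower bound on the spacing of its values.

## 3. Inference of the Correct Model

Throughout this section the test system is arbitrary. A *forecaster* is a map $b:\mathcal H\to X$. A model defines the forecaster $b(h)=x(\kappa(h))$, with the signature computed in the model's own MDP, and we identify the model with it. The *truthful* forecaster $x$ reports the signature of $h$ in the environment. A model that represents $\mathcal G$ is truthful. We write

$$b_t=b(h_t),\qquad x_t=x(h_t),\qquad e_t(b)=x_t-b_t,\qquad L_T(b)=\sum_{t<T}\|e_t(b)\|^2 .$$

### 3.1 The Score

Let $J_a(x)$ be the Jacobian of $g(a,\cdot)$. Its adjoint is given by $(J_a(x)^*z)_j=w_j^{-1}\sum_iw_iz_i\,\partial_jg_i(a,x)$. Put $c_t=1/\pi_t(a_t)$.

**Definition 5** *Given numbers $\iota_t\in\{0,1\}$, define the* trace *by*
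$$z_0=\iota_0b_0,\qquad z_{t+1}=\iota_{t+1}b_{t+1}+c_tJ_{a_t}(b_{t+1})^*z_t,$$
*and consider the sum*
$$\sum_{t<T}\Big[\frac{\iota_t}{2}\|b_t\|^2+\big\langle z_t,\;c_t\big(u(a_t,r_t)+g(a_t,b_{t+1})\big)-b_t\big\rangle\Big].\tag{5}$$
*When every $\iota_t=1$, this is the* running score *$S_T(b)$. When only $\iota_0=1$, it is the* probe score *$Y_T(b)$.*

Each term is a bonus for a large forecast plus a weighted temporal-difference error. Apart from the action probabilities, the score needs only the actions, the rewards and the model's own states. For the system (4), the trace is one number. A probe may begin at any history, with time counted from there.

**Theorem 6** *In every environment, under every exploring policy, every forecaster $b$ satisfies the following.*

*(a) For $1\le T\le\infty$, conditionally on the past at the start of the probe,*
$$\tfrac12\|e_0(b)\|^2-4^{-T}\;\le\;E\,[Y_T(x)-Y_T(b)]\;\le\;\tfrac23\sup_h\|x(h)-b(h)\|^2+4^{-T}.$$

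*(b) For every finite $T$,*
$$\tfrac12\,E L_T(b)-\tfrac13\;\le\;E\,[S_T(x)-S_T(b)]\;\le\;\tfrac23\,E L_T(b)+\tfrac12 .$$

With $T=\infty$ and the universal system, part (a) is strict properness. Truthful forecasts are optimal, and a model whose current state is not bisimilar to the history is strictly worse. Part (b) says that the expected deficit in running score measures the total squared error, up to constants.

### 3.2 Consistency of the Posterior

Let $W$ be a prior with positive mass on each member of a countable class of forecasters. Put $K(m)=\ln(1/W(m))$ and $\eta=\rho^2/4$, and define the posterior

$$W_t(m)\propto W(m)\exp\big(\eta S_t(m)\big).$$

Its total expected error is $\mathrm{Err}_T=E\sum_{t<T}\sum_mW_t(m)\|e_t(m)\|^2$.

**Theorem 7** *Consider any environment and any exploring policy, which may depend on the posterior.*

*(a) For every $T$ and every $m$ in the class,*
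$$\mathrm{Err}_T\le4\,EL_T(m)+32\rho^{-2}K(m).$$

*(b) Let $\hat m_T$ maximize $W_T$. With probability at least $1-\beta$, for all $T$ and $m$ simultaneously,*
$$L_T(\hat m_T)\le4L_T(m)+32\rho^{-2}\big(K(m)+\ln(2/\beta)\big)+4 .$$

In particular, if some $m$ represents $\mathcal G$, the expected error over the entire future is at most $32\rho^{-2}K(m)$, and the posterior's error tends to zero almost surely. The bound charges for describing the model and makes no charge for the observation process, which need not be stationary or computable.

For the universal system, suppose the agent samples a model from $W_t$ at each step. By Theorem 3(c) and Markov's inequality, that model's normalized $Q$-values at the current history are wrong by more than $\epsilon$ on at most $\mathrm{Err}_T/\sigma(\epsilon,\gamma)^2$ of the first $T$ steps, in expectation.

Now let $\mathcal O$ be finite and use the following prior. Draw positive integers $n$ and $q$ with probabilities $1/(n(n+1))$ and $1/(q(q+1))$. Then draw uniformly a DMM on $\{1,\dots,n\}$ with start state $1$ whose probabilities are multiples of $1/q$.

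**Corollary 8** *With this prior and any exploring policy:*

*(a) If an $n$-state DMM with real parameters represents $\mathcal G$, then for an absolute constant $C_0$,*
$$\mathrm{Err}_T\le C_0\,\rho^{-2}nA\Big(|\mathcal O|\ln n+(n+|\mathcal R|)\ln(2n|\mathcal R|T)\Big).$$

*(b) If $\mathcal G$ is a finite POMDP whose observations include the reward, then $\mathrm{Err}_T/T\to0$.*

So inference over DMMs remains consistent on average in these POMDPs even when no DMM is correct.

## 4. Online Learning and Planning

An exploring policy takes every action at a constant rate. We now drop this requirement and randomize only during probes. This section uses the universal system.

### 4.1 The Probing Algorithm

**Algorithm 1.** *Input:* $N$ models, a discount $\gamma$, an accuracy $\sigma\in(0,1]$ and a confidence level $\beta\in(0,1/2]$.

Set $B=\lceil\log_4(256/\sigma^2)\rceil$ and $n_0=\lceil7200\,\rho^{-2}\sigma^{-4}\ln(N/\beta)\rceil$. Initially every model survives. Repeat the following at the current history $h$.

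1. If the survivors' forecasts at $h$ are pairwise within $\sigma$, take an action that is optimal in the first survivor's MDP at its current state.
2. Otherwise *probe*:
   - Take $B$ uniformly random actions and compute $Y_B$ for every survivor.
   - For each pair of survivors whose forecasts at $h$ differed by more than $\sigma/2$, add their two scores to that pair's record.
   - Go through the pairs whose records now contain $n_0$ probes. If both members still survive, delete the one with the smaller recorded total, breaking ties arbitrarily.

**Theorem 9** *Suppose one input model has $d(h,\kappa(h))\le\sigma/8$ for all $h$. Then, from any starting history, with probability at least $1-\beta$, Algorithm 1 makes at most $Nn_0$ probes, and every model used in step 1 has error at most $2\sigma$ at that step.*

### 4.2 The Price of Not Knowing the States

Call step $t$ a *mistake* if $Q^*_\gamma(h_t,a_t)<V^*_\gamma(h_t)$.

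**Theorem 10** *Let $\kappa_1,\kappa_2,\dots$ be history-state maps with finite ranges, and let $f:\mathbb N\to[1,\infty)$ be nondecreasing and unbounded. Consider environments represented by a model whose map is on this list.*

*(a) For each $\gamma\in[0,1)$ there is one agent that, in every such environment and for all $T$, makes at most $f(T)\ln T+C$ expected mistakes in $T$ steps.*

*(b) There is one agent that, whenever the representing MDP is weakly communicating with optimal average reward $\lambda^*$, satisfies $T\lambda^*-E\sum_{t<T}r_t\le f(T)\ln T+C$ for all $T$.*

*For a given agent, $C$ depends on the environment only through the representing map and MDP.*

When $\mathcal O$ is finite, the list may contain all finite automata. The agent then needs no bound on the number of states, no identifiability and no resets. The factor $f$ is necessary.

**Theorem 11** *Let $\mathcal A=\mathcal O=\mathcal R=\{0,1\}$. Suppose an agent's expected number of mistakes is of order at most $\sqrt T$ in each environment represented by a communicating DMM. Then in some environment represented by a one-state DMM, this number divided by $\ln T$ tends to infinity. The same holds for average-reward regret.*

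## 5. Conclusion

Models that ignore the observations admit a strictly proper score, and the resulting posterior obeys the same kind of bound as a Bayesian mixture of generative models. The score also supports exploration with nearly logarithmic regret when some candidate map is Markov.

Two questions remain. We have not addressed how to maximize the score efficiently. Also, our conversion from signature error to value error is exponential in the horizon. Combination locks are DMMs, so some such cost is to be expected in general, but one would like to know which conditions remove it.

## Appendix A. Proofs for Section 2

**Lemma 12** *Let $x,x'\in X$ and let $0\le z\le\zeta$ coordinatewise. Suppressing the action,*

*(a) $\|J(x)\|\le\rho/2$ and $\|g(x)-g(x')\|\le(\rho/2)\|x-x'\|$;*

*(b) $0\le J(x)^*z\le\rho^2\zeta/4$ coordinatewise;*

*(c) $0\le\langle z,\,g(x')-g(x)-J(x)(x'-x)\rangle\le(\rho^2\zeta/8)\|x'-x\|^2$;*

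*(d) $\|(J(x)-J(x'))^*z\|\le(\rho^2\zeta/4)\|x-x'\|$.*

**Proof** Let $|v|_i$ be the Euclidean norm of $v$ restricted to $\mathrm{ch}(i)$. By (2),
$$\sum_iw_i\Lambda_i|v|_i^2\le\frac{\rho^2}{4}\|v\|^2.\tag{6}$$
Part (a) follows from $(\nabla g_i\cdot v)^2\le\Lambda_i|v|_i^2$, the mean value theorem and (6). Part (b) follows from $0\le\partial_jg_i\le\Lambda_i$ and (2). In (c), the $i$th Taylor remainder lies between $0$ and $\Lambda_i|x'-x|_i^2/2$, and (6) applies. For (d), every $v$ satisfies
$$\langle z,(J(x)-J(x'))v\rangle\le\zeta\sum_iw_i\Lambda_i|x-x'|_i|v|_i .$$
Apply the Cauchy–Schwarz inequality and (6). ∎

**Lemma 13** *Equation (3) has a unique solution, and bisimilar states have equal signatures. In an $n$-state MDP, all probabilities can be rounded to multiples of $1/q$ while moving each signature by at most $2(n+|\mathcal R|)/q$.*

**Proof** By (1), the right side of (3) defines an operator on $X$-valued functions. By Lemma 12(a), it contracts the metric $\sup_s\|\cdot\|$ by the factor $A\rho/2\le1/2$. It therefore has a unique fixed point. The operator preserves the property of being constant on the classes of a bisimulation, so the fixed point has this property.

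A distribution on $j$ points can be rounded with $\ell_1$ error at most $j/q$. By (1), rounding changes each output coordinate of the operator by at most $(n+|\mathcal R|)/q$. The fixed point moves by at most twice this amount. ∎

**Proof [of Theorem 3]** We use two families of tests.

*Value tests* are indexed by $(n,l,k,a)$ with $n\ge2$, $0\le l<n$, $k\ge1$ and $a\in\mathcal A$. For actions other than $a$, both $u_i$ and $g_i$ vanish. With $\gamma'=l/n$, set
$$u_i(a,r)=(1-\gamma')r,\qquad g_i(a,x)=\frac{\gamma'}{n}\ln\Big(\frac1A\sum_{a'}\exp\big(n\,x_{(n,l,k-1,a')}\big)\Big),$$
reading coordinates with third index $0$ as zero. Condition (1) holds, and we may take $\Lambda_i=n$. Give this test the weight $n^{-2}(\rho^2/(8An))^k$. These weights sum to less than $1/2$. Each value test is a child of $A$ value tests, and together they use half of the allowance in (2).

*Moment tests* form the smallest family containing the following tests:

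- for each $(a,r)$, the test with $u_i(a',r')=\mathbf 1\{a'=a,\,r'=r\}$ and $g_i=0$;
- for each $a$ and each nonempty finite multiset $F$ of value or moment tests, the test with $u_i=0$ and $g_i(a',x)=\mathbf 1\{a'=a\}\,\chi_F(x)$, where $\chi_F(x)=\exp\sum_{j\in F}(x_j-1)$.

These satisfy (1). The family is countable, and each member has finitely many descendants. We can thus number its members $i=1,2,\dots$ with children before parents. Choose $w_i\le2^{-i-1}$ recursively so that $w_i\Lambda_i\le2^{-i}\rho^2w_j/8$ for all $j\in\mathrm{ch}(i)$. Then (2) holds and the total weight is at most $1$.

(b) By (3),
$$x_{(a,r)}(s)=\theta_{s,a}(r),\qquad x_{(a,F)}(s)=P_a(\chi_F\circ x)(s).$$
The first identity gives the claim for rewards. The span of $1$ and the functions $\chi_F$ is an algebra that separates the points of $X$, so it is dense in $C(X)$ by the Stone–Weierstrass theorem. The 1-Lipschitz functions on $X$ that vanish at $0$ form a compact set by the Arzelà–Ascoli theorem. Hence finitely many members $v$ of the algebra approximate all of them within $\epsilon/4$.

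For each such $v$, the number $P_a(v\circ x)(s)$ is an affine function of finitely many coordinates of $x(s)$, with coefficients independent of the MDP. For small enough $\sigma$, each of these functions varies by at most $\epsilon/2$ over distance $\sigma$. Kantorovich–Rubinstein duality now gives the claim.

(a) One direction is in Lemma 13. For the other, (b) shows that equality of signatures is a bisimulation.

(c) Take $l=\lfloor\gamma n\rfloor$, and let $\varepsilon_j$ be the supremum over $s,a$ of $|x_{(n,l,j,a)}(s)-(1-\gamma)Q^*_\gamma(s,a)|$. The soft maximum in $g_i$ is within $(\ln A)/n$ of the maximum, and $|\gamma'-\gamma|\le1/n$. Comparing (3) with the Bellman equation gives
$$\varepsilon_0\le1,\qquad\varepsilon_j\le\frac{1+\ln A}{n}+\gamma\,\varepsilon_{j-1}.$$
Thus $\varepsilon_k\le\gamma^k+(1+\ln A)/(n(1-\gamma))\le\epsilon/4$. The coordinate $i=(n,l,k,a)$ differs between $s$ and $s'$ by at most $d(s,s')/\sqrt{w_i}\le\epsilon/2$. Adding the three errors proves (c). ∎

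**Proof [of Theorem 4]** On $[0,1]$, the functions $\psi,\psi',\psi''$ lie in $[0,\rho^2/4]$, so (1) and (2) hold. By Lemma 13, it remains to show that the level sets of $x$ almost surely form a bisimulation.

Put $P=\sum_a\alpha_aP_a$, $v=\psi(x)$ and $\bar u(s)=\sum_{a,r}\theta_{s,a}(r)u(a,r)$. Then $x=\bar u+Pv$ in the space of bounded functions on states. The operator $G=\psi'(x)P$ has supremum norm at most $A\rho^2/4\le1/4$, as does $P\psi'(x)$. By the implicit function theorem, $x$ is continuously differentiable in each parameter. It is jointly measurable in the parameters, being a limit of iterates.

Let $\mathcal V$ be the algebra of bounded functions that are constant on the level sets of $x$. It depends on the parameters, and it is closed under bounded pointwise limits. Since $x$ has countable range, every member of $\mathcal V$ is a bounded pointwise limit of polynomials in $x$.

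*Claim.* Suppose a bounded function $y$ on states is measurable in the parameters, is differentiable in one of them, and lies in $\mathcal V$ almost surely. Then its derivative $\partial y$ lies in $\mathcal V$ almost surely.

To see this, fix $s,s'$ and all the other parameters. The zeros of $y(s)-y(s')$ at which the derivative is nonzero are isolated, hence countable. By Fubini's theorem, almost surely $y(s)=y(s')$ implies $\partial y(s)=\partial y(s')$. There are countably many pairs, so the claim follows.

Let $U=(\mathrm{Id}-G)^{-1}=\sum_{j\ge0}G^j$. Differentiating $v=\psi(x)$ gives
$$\frac{\partial v}{\partial p_k}=\frac{\rho^2}{12\,k!}\,U(x^k).\tag{7}$$
By the claim, $U(x^k)\in\mathcal V$ for all $k$. By dominated convergence, $U\mathcal V\subset\mathcal V$. Since $\|\mathrm{Id}-U\|\le1/3$, the inverse $U^{-1}=\sum_j(\mathrm{Id}-U)^j$ also preserves $\mathcal V$. Hence $U\mathcal V=\mathcal V$ and $G\mathcal V\subset\mathcal V$. As $\psi'\ge\rho^2p_1/12>0$, we obtain $P\mathcal V\subset\mathcal V$.

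Next,
$$\frac{\partial x}{\partial u(a,r)}=\theta_{\cdot,a}(r)+P\Big(\psi'(x)\frac{\partial x}{\partial u(a,r)}\Big),\qquad\frac{\partial x}{\partial\alpha_a}=P_av+P\Big(\psi'(x)\frac{\partial x}{\partial\alpha_a}\Big).$$
Both derivatives lie in $\mathcal V$ by the claim, so $\theta_{\cdot,a}(r)$ and $P_av$ lie in $\mathcal V$. Applying the claim to $P_av$ and using (7) gives $P_aU(x^k)\in\mathcal V$ for all $k$. Therefore $P_a\mathcal V=P_aU\mathcal V\subset\mathcal V$. Taking indicators of level sets shows that they form a bisimulation. Only countably many null events were discarded. ∎

## Appendix B. Proofs for Section 3

### B.1 Properness

For a forecaster $b$, define $D_0=0$ and
$$y_t=c_t\big(u(a_t,r_t)+g(a_t,x_{t+1})\big)-x_t,\qquad\nu_t=\langle z_t-\iota_tb_t,\,e_t\rangle,$$
$$D_{t+1}=c_t\big\langle z_t,\;g(a_t,x_{t+1})-g(a_t,b_{t+1})-J_{a_t}(b_{t+1})e_{t+1}\big\rangle .$$
The vector $y_t$ does not depend on $b$, and $E_ty_t=0$ by (3). The quantities $z_t,e_t,\nu_t,D_t$ are $\mathcal F_t$-measurable.

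**Lemma 14** *The sum (5) equals*
$$\sum_{t<T}\frac{\iota_t}{2}\big(\|x_t\|^2-\|e_t\|^2\big)-\sum_{t=1}^TD_t+\sum_{t<T}\langle z_t,y_t\rangle-\nu_T .$$
*Under an exploring policy, the running score has*
$$0\le z_t\le\tfrac43,\qquad|\nu_t|\le\tfrac13,\qquad0\le D_t\le\tfrac16\|e_t\|^2,$$
*and the probe score has $0\le z_t\le4^{-t}$, $\;|\nu_t|\le4^{-t}$ and $0\le D_t\le4^{1-t}\|e_t\|^2/8$.*

**Proof** The vector paired with $z_t$ in (5) is
$$y_t+e_t-c_t\big(g(a_t,x_{t+1})-g(a_t,b_{t+1})\big).$$
The trace recursion gives $c_t\langle z_t,J_{a_t}(b_{t+1})e_{t+1}\rangle=\nu_{t+1}$. So the inner product in (5) is
$$\langle z_t,y_t\rangle+\iota_t\langle b_t,e_t\rangle+\nu_t-\nu_{t+1}-D_{t+1}.$$
Now use $\|b_t\|^2+2\langle b_t,e_t\rangle=\|x_t\|^2-\|e_t\|^2$ and $\nu_0=0$, and sum over $t$.

Since $c_t\le1/\rho$, Lemma 12(b) shows that $0\le z_t\le\zeta$ implies $0\le z_{t+1}-\iota_{t+1}b_{t+1}\le\zeta/4$. Together with $\|e_t\|\le1$, this gives the bounds on $z_t$ and $\nu_t$. Lemma 12(c) gives those on $D_t$. ∎

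**Proof [of Theorem 6]** For the truthful forecaster, $e_t$, $D_t$ and $\nu_t$ vanish. By Lemma 14, the expected deficit of $b$ is therefore
$$E\Big[\sum_{t<T}\frac{\iota_t}{2}\|e_t\|^2+\sum_{t=1}^TD_t+\nu_T\Big].$$
For the probe score, $0\le\sum_tD_t\le\frac16\sup_h\|x(h)-b(h)\|^2$. For the running score, $0\le\sum_{t=1}^TD_t\le(L_T+1)/6$. The bounds on $\nu_T$ give both parts for finite $T$. The terms of the probe score are bounded by a geometric series, so $T=\infty$ follows by bounded convergence. ∎

### B.2 Consistency

**Proof [of Theorem 7]** Fix a forecaster $m$. Let $\Delta_t=z_t(m)-z_t(x)$, with $\Delta_{-1}=0$, and let $M_t=\sum_{j<t}\langle\Delta_j,y_j\rangle$. By Lemma 14,
$$S_t(m)-S_t(x)=M_t-\tfrac12L_t-\sum_{j\le t}D_j-\nu_t.\tag{8}$$

We first bound the noise in terms of the error. We have $\Delta_0=-e_0$ and
$$\Delta_{t+1}=-e_{t+1}+c_tJ_{a_t}(b_{t+1})^*\Delta_t+c_t\big(J_{a_t}(b_{t+1})-J_{a_t}(x_{t+1})\big)^*z_t(x).$$
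Lemma 12(a) and (d) give $\|\Delta_t\|\le\frac43\|e_t\|+\frac12\|\Delta_{t-1}\|$. Hence
$$\|\Delta_t\|^2\le4\|e_t\|^2+\tfrac12\|\Delta_{t-1}\|^2.\tag{9}$$
The coordinates of $y_t+x_t$ lie in $[0,1/\rho]$. So, given $\mathcal F_t$, the variable $\langle\Delta_t,y_t\rangle$ has mean zero and lies in an interval of length $\|\Delta_t\|/\rho$. Hoeffding's lemma and $\eta=\rho^2/4$ give
$$E_t\exp\big(\pm\eta\langle\Delta_t,y_t\rangle\big)\le\exp\big(\eta\|\Delta_t\|^2/32\big).\tag{10}$$

(a) Define
$$\Phi_t(m)=W(m)\exp\Big[\eta\Big(M_t-\tfrac12L_t-\sum_{j<t}D_j+\tfrac1{32}\|\Delta_{t-1}\|^2\Big)\Big],\qquad Z_t=\sum_m\Phi_t(m).$$
Then $Z_0=1$, and each $\ln Z_t$ is bounded. By (10), $D_t\ge0$ and (9),
$$\frac{E_t\Phi_{t+1}}{\Phi_t}\le\exp\Big[\eta\Big(-\tfrac12\|e_t\|^2+\tfrac1{16}\|\Delta_t\|^2-\tfrac1{32}\|\Delta_{t-1}\|^2\Big)\Big]\le e^{-\eta\|e_t\|^2/4}\le1-\frac\eta5\|e_t\|^2 .$$
The last step uses $\eta\le1/16$. By Jensen's inequality,
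$$E_t\ln\frac{Z_{t+1}}{Z_t}\le-\frac\eta5\sum_{m'}\frac{\Phi_t(m')}{Z_t}\|e_t(m')\|^2 .$$
For any $m$ we also have $E\ln Z_T\ge E\ln\Phi_T(m)\ge-K(m)-\frac23\eta\,EL_T(m)$. Summing over $t$ yields
$$E\sum_{t<T}\sum_{m'}\frac{\Phi_t(m')}{Z_t}\|e_t(m')\|^2\le\frac{10}{3}EL_T(m)+20\rho^{-2}K(m).\tag{11}$$

It remains to compare these weights with the posterior. By (8),
$$\ln\frac{\Phi_t(m')}{W(m')e^{\eta S_t(m')}}=\eta\Big(-S_t(x)+D_t+\nu_t+\tfrac1{32}\|\Delta_{t-1}\|^2\Big).$$
Since $\|\Delta_{t-1}\|\le4/3$, the right side varies with $m'$ by at most $\eta(\frac16+\frac23+\frac1{18})\le\frac1{18}$. Thus $W_t\le e^{1/18}\Phi_t/Z_t$, and (11) gives (a).

(b) By (10), the processes $\exp(\pm\eta M_T-\frac{\eta}{32}\sum_{t<T}\|\Delta_t\|^2)$ are supermartingales. By (9), $\sum_{t<T}\|\Delta_t\|^2\le8L_T$. Put $\lambda=\ln(2/\beta)$. Ville's inequality and a union bound show that, with probability at least $1-\beta$,
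$$|M_T(m)|\le\tfrac14L_T(m)+(K(m)+\lambda)/\eta\qquad\text{for all }T,m.$$
On this event, (8) gives, for every $m$,
$$-\tfrac{11}{12}L_T(m)-\frac{2K(m)+\lambda}{\eta}-\tfrac12\;\le\;S_T(m)-S_T(x)-\frac{K(m)}{\eta}\;\le\;-\tfrac14L_T(m)+\frac\lambda\eta+\tfrac13 .$$
The middle expression is maximized by $\hat m_T$. Comparing the upper bound for $\hat m_T$ with the lower bound for $m$ gives
$$L_T(\hat m_T)\le\tfrac{11}{3}L_T(m)+8(K(m)+\lambda)/\eta+\tfrac{10}{3},$$
which proves (b). ∎

**Proof [of Corollary 8]** (a) Round the true DMM with $q=2T(n+|\mathcal R|)$. By Lemma 13, the rounded model has $L_T\le1$. There are at most $n^{nA|\mathcal O|}(q+1)^{nA(n+|\mathcal R|)}$ models with these values of $n$ and $q$. Apply Theorem 7(a).

(b) We use a short-memory argument in the manner of Sharan et al. (2018). Let the POMDP have $n$ hidden states, and divide time into blocks of length $k$. Consider the DMM whose state $s_t$ is the part of the current block seen so far. Its rewards and transitions follow the POMDP's predictions $\bar O$ from a uniform hidden state at the start of the block, except that it returns to the empty string when the block ends. Its parameters at strings of probability zero are arbitrary.

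Every belief is at most $n$ times the uniform one. So the product of the ratios $O(o_t\mid h_t,a_t)/\bar O(o_t\mid s_t,a_t)$ over a block is at most $n$, and the expected Kullback–Leibler divergences in the block sum to at most $\ln n$. Let $\tau_t$ be the largest total variation distance, over actions, between $O(\cdot\mid h_t,a)$ and $\bar O(\cdot\mid s_t,a)$. Pinsker's inequality and $\pi_t\ge\rho$ give $\sum_tE\tau_t^2\le(\ln n)/(2\rho)$ over the block.

If $t$ is not last in its block, then (3), (1) and Lemma 12(a) give
$$\|e_t\|\le\tau_t+\frac\rho2\sum_aE_t\big[\|e_{t+1}\|\,\big|\,a_t=a\big]\le\tau_t+\tfrac12E_t\|e_{t+1}\|.$$
Hence $\|e_t\|^2\le2\tau_t^2+\frac12E_t\|e_{t+1}\|^2$. At the last step $\|e_t\|\le1$. So the expected squared errors in a block sum to at most $2+2(\ln n)/\rho$.

Rounding this DMM as in (a) changes $L_T$ by a bounded amount, and the rounded model has $K$ of order $\ln T$ for fixed $k$. Theorem 7(a) gives $\limsup_T\mathrm{Err}_T/T\le8(1+(\ln n)/\rho)/k$. Let $k\to\infty$. ∎

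## Appendix C. Proofs for Section 4

**Proof [of Theorem 9]** Let $m^*$ be the accurate model, and fix another model $m$. Whether a probe enters the record of this pair is determined when the probe starts. If it does, then $\|e_0(m)\|\ge3\sigma/8$. Theorem 6(a), applied to both models, gives
$$E\,[Y_B(m^*)-Y_B(m)]\ge\frac12\Big(\frac{3\sigma}{8}\Big)^2-\frac23\Big(\frac\sigma8\Big)^2-2\cdot4^{-B}\ge\frac{\sigma^2}{20},$$
conditionally on the past.

Every probe score lies in $[-\frac43,\ \frac12+\frac{4}{3\rho}]$, so the difference lies in $[-3/\rho,3/\rho]$. If the record never reaches length $n_0$, pad it with differences equal to $\sigma^2/20$. By the Azuma–Hoeffding inequality, the $n_0$ differences have a nonpositive sum with probability at most
$$\exp(-n_0\rho^2\sigma^4/7200)\le\beta/N .$$
So, with probability at least $1-\beta$, the model $m^*$ is never deleted.

On this event, any model used in step 1 has error at most $\sigma+\sigma/8$. At each probe, two survivors differ by more than $\sigma$, so one of them differs from $m^*$ by more than $\sigma/2$. Each probe therefore extends a record involving $m^*$. There are fewer than $N$ such records, and none grows beyond length $n_0$. ∎

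**Proof [of Theorem 10]** For each level $\ell\ge2$, let $\gamma_\ell=\gamma$ in (a) and $\gamma_\ell=1-1/\ell$ in (b). Let
$$\sigma_\ell=\tfrac12\,\sigma\big((1-\gamma_\ell)/\ell,\ \gamma_\ell\big).$$
The class at level $\ell$ consists of the first $\ell$ maps, with all parameters on a grid fine enough that rounding moves signatures by at most $\sigma_\ell/8$ (Lemma 13). This class is finite. So there are nondecreasing constants $C_\ell$, independent of the environment, such that $BNn_0+1\le C_\ell\ln(1/\beta)$ for all $\beta\le1/2$.

Let $T_j=2^{2^j}$. Phase $j\ge1$ occupies the times $T_{j-1}\le t<T_j$. In it, the agent runs a fresh copy of Algorithm 1 with $\beta=1/T_j$, at the largest level $\ell_j\le j$ for which $4C_{\ell_j}\le f(T_{j-1})$. The maps still read the full history. Before phase 1, and when no such level exists, the agent acts arbitrarily. The levels $\ell_j$ are nondecreasing and tend to infinity.

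Once $\ell_j$ is at least the index of the representing map, Theorem 9 applies. On its good event, Theorem 3(c) shows that every action outside a probe satisfies
$$V^*_{\gamma_\ell}(h_t)-Q^*_{\gamma_\ell}(h_t,a_t)\le2/\ell,\qquad\ell=\ell_j.\tag{12}$$
The expected number of steps in phase $j$ that violate (12) is thus at most $BNn_0+\beta T_j\le C_{\ell_j}\ln T_j$. If $T_{j-1}<T\le T_j$, these bounds sum over the phases up to $j$ to at most
$$2C_{\ell_j}\ln T_j=4C_{\ell_j}\ln T_{j-1}\le f(T)\ln T .$$

(a) The values at $h$ equal those at $\kappa(h)$ in the finite representing MDP. So the positive values of $V^*_\gamma-Q^*_\gamma$ are bounded away from zero. For large $\ell$, an action satisfying (12) is not a mistake. The finitely many earlier phases contribute the constant $C$.

(b) We use the following standard fact (Puterman, 1994, Chapters 8 and 10). In a finite weakly communicating MDP, the optimal average reward $\lambda^*$ is the same at every state, and $V^*_\gamma=\lambda^*/(1-\gamma)+v+o(1)$ as $\gamma\to1$, for some function $v$. Writing $\bar r$ for the mean reward, it follows that
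$$V^*_\gamma(s)-Q^*_\gamma(s,a)\;\to\;\Gamma(s,a):=\lambda^*+v(s)-\bar r(s,a)-P_av(s)\ge0 .$$
For large $\ell$, (12) therefore forces $\Gamma(s_t,a_t)=0$, where $s_t=\kappa(h_t)$. Telescoping gives
$$T\lambda^*-E\sum_{t<T}r_t=E\sum_{t<T}\Gamma(s_t,a_t)+Ev(s_T)-v(s_0).$$
Run the agent with $\sqrt f$ in place of $f$. Its regret is then at most $(\max\Gamma)\sqrt{f(T)}\ln T$ plus a constant. Since $\max\Gamma\le\sqrt{f(T)}$ for large $T$, the claim follows. ∎

**Proof [of Theorem 11]** We use the change-of-measure method of Lai and Robbins (1985). In $\mathcal G_0$, observations are independent fair bits. Independently of them, actions $0$ and $1$ give Bernoulli rewards with means $1/2$ and $1/4$. A one-state DMM represents $\mathcal G_0$.

Fix $k$. The *context* is the string of the last $k$ observations, initially padded with zeros. For each context $c$, let $\mathcal G_c$ agree with $\mathcal G_0$ except that action $1$ has mean $3/4$ in context $c$. A communicating DMM that stores the context represents $\mathcal G_c$. In all these environments a mistake is a choice of the action with the smaller mean. The regret is one quarter of the expected number of mistakes, up to a bounded term, so it suffices to treat mistakes.

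Let $N_c$ count the uses of action $1$ in context $c$ before time $T$, and let $\mathcal E=\{N_c\ge T2^{-k-1}\}$. By Markov's inequality, $\Pr_0(\mathcal E)$ is of order at most $T^{-1/2}$.

By Chebyshev's inequality, context $c$ occurs at least $3T2^{-k-2}$ times, except with probability of order $1/T$. If it does and $\mathcal E$ fails, the agent makes at least $T2^{-k-2}$ mistakes in $\mathcal G_c$. Thus $\Pr_c(\text{not }\mathcal E)$ is also of order at most $T^{-1/2}$.

The divergence between the two trajectory distributions is $\mathrm{KL}=E_0[N_c]\,(\ln3)/2$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that
$$\Pr\nolimits_0(\mathcal E)+\Pr\nolimits_c(\text{not }\mathcal E)\ge\tfrac12e^{-\mathrm{KL}}.$$
Hence $\liminf_TE_0[N_c]/\ln T\ge1/\ln3$. Every use of action $1$ is a mistake in $\mathcal G_0$. Summing over the $2^k$ contexts and letting $k\to\infty$ proves the theorem. ∎

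## References

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, and Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. In *NeurIPS*, 2024.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.

F. van Breugel, M. Mislove, J. Ouaknine, and J. Worrell. Domain theory, testing and simulation for labelled Markov processes. *Theoretical Computer Science*, 333, 2005.

C. P. Chambers and N. S. Lambert. Dynamic belief elicitation. *Econometrica*, 89(1):375–414, 2021.

C. Diuk, L. Li, and B. R. Leffler. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*, 2009.

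B. Freed, V. Singh, D. Zadok, R. Calandra, J. Schneider, and H. Choset. Distractor-robust reinforcement learning via variational bisimulation. arXiv:2611.34641, 2026.

M. Hutter. Feature Markov decision processes. In *AGI*, 2009.

N. Jiang. A note on loss functions and error compounding in model-based reinforcement learning. arXiv:2404.09946, 2024.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

K. G. Larsen and A. Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94, 1991.

T. Lattimore, M. Hutter, and P. Sunehag. The sample-complexity of general reinforcement learning. In *ICML*, 2013.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

M. M. H. Mahmud and J. W. Lloyd. Deterministic-probabilistic models for partially observable reinforcement learning problems. Manuscript, n.d.

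O.-A. Maillard, R. Munos, and D. Ryabko. Selecting the state-representation in reinforcement learning. In *NIPS*, 2011.

P. Nguyen, O.-A. Maillard, D. Ryabko, and R. Ortner. Competing with an infinite set of models in reinforcement learning. In *AISTATS*, 2013.

T. Ni, B. Eysenbach, E. Seyedsalehi, M. Ma, C. Gehring, A. Mahajan, and P.-L. Bacon. Bridging state and history representations: Understanding self-predictive RL. In *ICLR*, 2024.

R. Ortner, M. Pirotta, A. Lazaric, R. Fruit, and O.-A. Maillard. Regret bounds for learning state representations in reinforcement learning. In *NeurIPS*, 2019.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

R. J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24, 1978.

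P. Sunehag and M. Hutter. Consistency of feature Markov processes. In *ALT*, 2010.

R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research*, 17, 2016.

R. S. Sutton and B. Tanner. Temporal-difference networks. In *NIPS*, 2004.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.
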